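# The Optimal Cost of Model Selection for Generic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection among nested function classes in realizable stochastic contextual bandits. Ghosh, Sankararaman and Ramchandran showed that if the misspecified classes are separated from the true reward function by a gap $\Delta$ at every action, then not knowing the true class costs only an additive term. Their term grows as $\Delta^{-2}\log T$ and depends on the largest class. We determine the optimal cost. Inverse gap weighting, with its learning rate read off a penalized least squares fit, pays a cost that scales as $\Delta^{-1/2}$. This cost is free of the horizon, the number of classes and the largest class. The same algorithm succeeds when the classes are separated only at the optimal action, as those authors conjectured. A lower bound matches the whole regret bound up to absolute constants, once the true class has at least polynomially many functions in the number of actions. We also show that the optimal cost for a black-box base algorithm scales as $\Delta^{-1}$, and we extend the main upper bound to infinite classes.

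## I. Introduction

In a contextual bandit problem, an agent repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action only. Suppose the mean reward function $f^*$ is known to lie in a finite class $\mathcal F$. Then the FALCON algorithm [2] has regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ over $T$ rounds, using only offline regression. In model selection the agent is instead given classes $\mathcal F_1\subset\dots\subset\mathcal F_M$. It aims for the regret of an oracle that knows the smallest class $\mathcal F_{d^*}$ containing $f^*$.

**The role of separability.** Marinov and Zimmert [4], answering a question of [3], showed that this aim is unattainable in general. Ghosh, Sankararaman and Ramchandran [1] therefore assume that every function in $\mathcal F_{d^*-1}$ has mean squared error at least $\Delta$, whichever actions are played. Their main theorem [1, Theorem 2] states that their algorithm ACB, run over a base algorithm $\mathcal A_{CB}$, satisfies

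$$R(T)\le C\max\Big\{\frac{\log T}{\Delta^2},\ \log|\mathcal F_M|,\ \log\frac1\delta\Big\}+R_{\mathcal A_{CB}(\mathcal F_{d^*})}(T)\tag{1}$$

with probability $1-2M\delta$. With FALCON as the base, the last term is $O(\sqrt{KT\log(|\mathcal F_{d^*}|T/\delta)})$. The first term is the *cost of model selection*.

Two questions remain. The first is how small this cost can be. The second, raised in [1, Section IV], is whether separation near the optimal action is enough. We answer both.

### A. Our Contributions

Write $\kappa_j=\log(2|\mathcal F_j|/\delta)$ and $\kappa_*=\kappa_{d^*}$.

*1) An algorithm with optimal cost.* Our algorithm, Penalized Contextual Bandit (PCB), satisfies

$$R(T)\le C\sqrt{KT\kappa_*}+C\min\left\{\frac{\kappa_*}{\Delta},\ \sqrt{\frac{K\kappa_*^3}{\kappa_1\Delta}},\ \frac{K\kappa_*^2}{\kappa_1\Lambda},\ \kappa_*\sqrt{\frac{KT}{\kappa_1}}\right\}\tag{2}$$

with probability $1-\delta$ (Theorem 2). Here $\Lambda$ is a weak notion of gap. It is at least the mean squared error of the misspecified functions at the optimal action. PCB is not given $T$, $\Delta$ or $\Lambda$.

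*2) A matching lower bound.* Consider any algorithm that attains the oracle rate at all times when $f^*\in\mathcal F_1$. If $|\mathcal F_{d^*}|\ge K^C$, it cannot improve on Theorem 2 by more than a constant factor (Theorem 4). This holds jointly in $T$, $K$, $\kappa_1$, $\kappa_*$ and both gaps.

*3) The black-box cost.* For an arbitrary base algorithm, we replace the first term of (1) by $24\kappa_*/\Delta$ (Theorem 1). This order is optimal for guarantees of that form (Theorem 5). The lower bound also shows that the term $\log|\mathcal F_M|$ in (1) needs a correction (Remark 7).

### B. Motivating example

Suppose a recommender has the option of showing nothing, and every candidate model correctly assigns this option reward zero. Then $\Delta=0$ however wrong the small models are elsewhere, and (1) says nothing. The small models may still misjudge the item that a user likes best. In that case $\Lambda>0$, and (2) gives the oracle rate plus a cost independent of $T$.

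## II. Related work

The closest work besides [1] is that of Krishnamurthy and Athey [5]. They combine inverse gap weighting with an offline model selection oracle, and their additive term already avoids the complexity of the largest class. The use of a model selection estimator inside inverse gap weighting is their idea. The later version with Propp [6] obtains nearly costless guarantees under conditions on the growth of the classes and on best-in-class policy values. It chooses the learning rate through misspecification tests. PCB has no such test, and our parameters are regression gaps.

Corralling [9] and regret balancing [10] combine general base algorithms. The gap-dependent bounds of [10] assume that misspecified learners suffer large regret, which separability does not imply. Linear classes are treated in [11].

Marinov and Zimmert [4] give the gap-free trade-off by corralling copies of EXP4. In the stochastic setting, their matching lower bound has no factor of $K$ and concerns learners that choose a policy before seeing the context. For general learners they rule out the rates asked for in [3]. Our hard instances adapt their construction, which has one safe action and many random policies. We add a perturbation that enforces separability, and we analyze arbitrary learners by a different argument.

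| | Additive cost | Condition | Base algorithm |
|---|---|---|---|
| [1] | first term of (1); see Remark 7 | $\Delta>0$ | generic |
| [5], as tabulated in [1] | $\widetilde O(\kappa_*^2)$, gap dependence suppressed | $\Delta>0$ | FALCON |
| [4] | $\widetilde O(\kappa_*\sqrt{MKT/\kappa_1})$ | none | EXP4 |
| Theorem 1 | $24\kappa_*/\Delta$ | $\Delta>0$ | generic |
| Theorem 2 | second term of (2) | none | inverse gap weighting |

*Table I: Costs of model selection for general function classes.*

Several of our tools are standard. Inverse gap weighting comes from [8], and the comparison of estimated and true gaps across epochs comes from [2]. Qin and Zhang [7] carry out such a comparison separately for each context and allow general learning rates, as we do. Penalized least squares is classical [12], and square loss concentration was used for contextual bandits in [13].

## III. Problem formulation

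**Setup.** There are $K\ge2$ actions. The pairs $(x_t,r_t)$ are i.i.d., with $r_t(a)\in[0,1]$ and $\mathbb E[r_t(a)\mid x_t=x]=f^*(x,a)$. In round $t$ the agent sees $x_t$, picks $a_t$ and observes $r_t(a_t)$. Let $\mathcal H_t$ be the history through round $t$, and fix $\pi^*(x)\in\arg\max_af^*(x,a)$. The regret is

$$R(T)=\sum_{t=1}^T\big[f^*(x_t,\pi^*(x_t))-f^*(x_t,a_t)\big].$$

It is nondecreasing in $T$. The regret in [1] uses realized rewards. By the Azuma–Hoeffding inequality, the two differ by at most $\sqrt{2T\log(2/\delta)}$ with probability $1-\delta$.

All functions take values in $[0,1]$. For a set $I$ of rounds, let $L_I(f)=\sum_{t\in I}(f(x_t,a_t)-r_t(a_t))^2$. Throughout, $\delta\in(0,1/2]$, so that $\kappa_j\ge1$. The letters $c,C$ denote positive absolute constants.

## IV. Model selection for generic contextual bandits

In this section the classes $\mathcal F_1\subset\dots\subset\mathcal F_M$ are finite and nonempty.

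**Assumption 1 (Realizability).** Some class contains $f^*$. The smallest such class is $\mathcal F_{d^*}$.

For a function $f$, write $\phi_f=f-f^*$ and define

$$\Delta(f)=\mathbb E_x\min_a\phi_f(x,a)^2,\qquad \Delta_{\rm loc}(f)=\mathbb E_x\,\phi_f(x,\pi^*(x))^2,$$

$$\Lambda(f)=\max\Big\{\mathbb E_x|\phi_f(x,\pi^*(x))|,\ \ \mathbb E_x\max_a\phi_f(x,a)^2\Big\}.$$

Let $\Delta$, $\Delta_{\rm loc}$ and $\Lambda$ be their infima over $\mathcal F_{d^*-1}$. If $d^*=1$, set all three to $1$. Then

$$0\le\Delta\le\Delta_{\rm loc}\le\Lambda\le1.$$

The separability assumption of [1] is $\Delta>0$. We call $\Delta_{\rm loc}>0$ *local separability*. For finite classes, $\Lambda>0$ unless some function in $\mathcal F_{d^*-1}$ agrees with $f^*$ on almost every context. We read $1/0$ as $\infty$.

### A. Warm up: a test-and-restart algorithm

Like ACB, our first algorithm selects the smallest class whose loss passes a threshold. It compares each class with every other class, and the slack is proportional to the complexity of the competitor.

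> **Algorithm 1: Test-and-restart**
>
> Set $\ell=1$ and start $\mathcal A_{CB}(\mathcal F_1)$. After each round $t\in\{1,2,4,\dots\}$:
> 1. Compute $S_j=\min_{f\in\mathcal F_j}L_{[1,t]}(f)$ for all $j$.
> 2. Find the smallest $j$ such that $S_j\le S_k+2\kappa_k$ for all $k$.
> 3. If $j>\ell$, set $\ell=j$ and switch to a fresh copy of $\mathcal A_{CB}(\mathcal F_\ell)$.

### B. Regret guarantee of test-and-restart

**Lemma 1 (Model selection of Algorithm 1).** Suppose Assumption 1 holds and $\Delta>0$. With probability at least $1-\delta$, the index $\ell$ reaches $d^*$ within $24\kappa_*/\Delta$ rounds and never changes again.

**Theorem 1.** In the setting of Lemma 1, suppose a fresh copy of $\mathcal A_{CB}(\mathcal F_{d^*})$ has regret at most $R_{\mathcal A_{CB}(\mathcal F_{d^*})}(T)$ with probability at least $1-\delta'$. Then with probability at least $1-\delta-\delta'$, Algorithm 1 satisfies

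$$R(T)\le\frac{24\kappa_*}{\Delta}+R_{\mathcal A_{CB}(\mathcal F_{d^*})}(T).$$

**Remark 1 (Cost of model selection).** Theorem 1 charges a full unit of regret to each round before identification. To do better, we must control the regret while the selected class is still wrong.

### C. Beyond restarts: Penalized Contextual Bandit (PCB)

Given a function $\hat f$ and a rate $\rho>0$, let $\hat a(x)\in\arg\max_a\hat f(x,a)$. The inverse gap weighting distribution $\mathrm{IGW}(\hat f,\rho)$ is

$$p(a\mid x)=\frac{1}{K+\rho\,(\hat f(x,\hat a(x))-\hat f(x,a))}\qquad\text{for }a\ne\hat a(x),$$

with the remaining mass on $\hat a(x)$. Epoch $m\ge0$ consists of the $n_m=2^m$ rounds $I_m=\{2^m,\dots,2^{m+1}-1\}$.

> **Algorithm 2: PCB**
>
> Set $\ell_0=1$ and pick any $\hat f_0\in\mathcal F_1$. For $m=0,1,2,\dots$:
> 1. Set $\lambda_m=\kappa_{\ell_m}$ and $\rho_m=\sqrt{Kn_m/\lambda_m}$.
> 2. Play $p_m=\mathrm{IGW}(\hat f_m,\rho_m)$ throughout $I_m$.
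> 3. Let $(\ell_{m+1},\hat f_{m+1})$ minimize $L_{I_m}(f)+3\kappa_j$ over pairs $(j,f)$ with $f\in\mathcal F_j$.

Step 3 takes one least squares call per class.

### D. Analysis of PCB

Define the identification time

$$\tau=\min\Big\{\frac{\kappa_*}{\Delta},\ \frac{K\kappa_*^2}{\kappa_1\Lambda^2}\Big\}\in[1,\infty].$$

**Lemma 2 (Model selection of PCB).** Suppose Assumption 1 holds, and fix $T$. With probability at least $1-\delta/2$, we have $\ell_m\ge d^*$ in every epoch with $2^{14}\tau\le2^m\le T$.

*Proof sketch.* From $n$ samples, the penalized fit has squared error $O(\kappa_*/n)$ even if it lies in a misspecified class. Selecting too small a class therefore only makes the learning rate too large. A contraction across epochs bounds both the regret per round and the error at the optimal action by $O(\kappa_*\sqrt{K/(n\kappa_1)})$. Once $n$ exceeds a constant multiple of $\tau$, no misspecified function is this accurate. Full proofs are in the Appendix.

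**Theorem 2 (Main result).** Suppose Assumption 1 holds. Fix $T\ge1$ and let $\bar T=\min\{T,\tau\}$. With probability at least $1-\delta$, PCB satisfies

$$R(T)\le C\sqrt{KT\kappa_*}+C\min\Big\{\bar T,\ \kappa_*\sqrt{K\bar T/\kappa_1}\Big\}.$$

Substituting the three upper bounds on $\bar T$ gives (2).

**Remark 2 (Dependence on the gap).** Under the assumptions of [1], the cost is $O(\sqrt{K\kappa_*^3/(\kappa_1\Delta)})$. It does not involve $T$, $M$ or $\mathcal F_M$, and the failure probability does not involve $M$.

**Remark 3 (Local separability suffices).** Since $\Lambda\ge\Delta_{\rm loc}$, the cost is $O(K\kappa_*^2/(\kappa_1\Delta_{\rm loc}))$ even when $\Delta=0$.

**Remark 4 (No separation).** Whatever the gaps, the regret is $O(\kappa_*\sqrt{KT/\kappa_1})$. This is the rate of [4] without its factor $\sqrt M$, obtained here by regression in the realizable stochastic setting.

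## V. Generic contextual bandits with infinite function classes

As in [1] and [2], we describe an infinite class by the accuracy of its regression oracle.

**Assumption 2.** Given $n$ i.i.d. samples whose actions are drawn from any fixed $p(\cdot\mid x)$, the oracle for $\mathcal F_j$ returns some $\hat f\in\mathcal F_j$. If $f^*\in\mathcal F_j$, then $\mathbb E_{x,a\sim p}\,\phi_{\hat f}(x,a)^2\le\xi_{\mathcal F_j,\zeta}(n)$ with probability at least $1-\zeta$.

Let $\delta_m=\delta/(10m^2)$. For $m\ge1$, choose numbers

$$\kappa_j(m)\ge2^{m-1}\xi_{\mathcal F_j,\delta_m}(2^{m-1})+\log(2j^2/\delta_m)$$

that are nondecreasing in $j$ and satisfy $\kappa_j(m)\le\kappa_j(m+1)\le4\kappa_j(m)$. Put $\kappa_j(0)=\kappa_j(1)$ and $\kappa_*(m)=\kappa_{d^*}(m)$.

We modify PCB by splitting the samples. Epochs $0$ and $1$ use any function in $\mathcal F_1$, with $\lambda_0=\lambda_1=\kappa_1(1)$. After epoch $m\ge1$:

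1. Run each oracle on the first half of $I_m$ to obtain $\hat f^{(j)}$.
2. Let $\ell_{m+1}$ minimize $L_{I_m'}(\hat f^{(j)})+2\kappa_j(m)$, where $I_m'$ is the second half.
3. Set $\hat f_{m+1}=\hat f^{(\ell_{m+1})}$ and $\lambda_{m+1}=\kappa_{\ell_{m+1}}(m)$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Let $s\ge2$ be an integer such that

$$2^m\ge2^{17}\min\Big\{\frac{\kappa_*(m)}{\Delta},\ \frac{K\kappa_*(m)^2}{\kappa_1(1)\Lambda^2}\Big\}\qquad\text{for all }m\ge s.$$

For each $T$, with probability at least $1-\delta$,

$$R(T)\le C\sqrt{KT\,\kappa_*(\lfloor\log_2T\rfloor)}+C\min\Big\{2^s,\ \kappa_*(s)\sqrt{K2^s/\kappa_1(1)}\Big\}.$$

For example, suppose $\xi_{\mathcal F_j,\zeta}(n)=O((D_j\log(2n)+\log(1/\zeta))/n)$ for increasing positive integers $D_j$. We may then take $\kappa_j(m)=C(D_jm+\log(1/\delta))$. The cost is at most each of the first three entries of the minimum in (2), with $\kappa_j=D_j+\log(1/\delta)$, up to logarithmic factors that do not involve $T$.

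## VI. Lower bounds on the cost of model selection

The instances in this section have two classes and Bernoulli rewards. The algorithm may know the classes and the context distribution, and it may use the context in any way.

For $\beta\ge1$, call an algorithm *$\beta$-efficient* if, whenever $f^*\in\mathcal F_1$,

$$\mathbb P\big(R(t)\le\sqrt{\beta Kt}\big)\ge0.9\qquad\text{for each }t\le T.$$

We require this only for classes of the sizes under consideration. Attaining the oracle rate on $\mathcal F_1$ means $\beta=O(\kappa_1)$.

**Theorem 4.** Let $K\ge2$, $T\ge C$, $N_1\ge1$, $N\ge K^C$, $\beta\ge1$ and $\Delta_0,\Lambda_0\in[0,1/128]$. Put $D=\log N$ and

$$\tau_0=\min\Big\{\frac D{\Delta_0},\ \frac{KD^2}{\beta\Lambda_0^2}\Big\},\qquad T_0=\min\{T,\tau_0\}.$$

For every $\beta$-efficient algorithm there is an instance with $|\mathcal F_1|=N_1$, $|\mathcal F_2|=N_1+N$, $d^*=2$, $\Delta\ge\Delta_0$ and $\Lambda\ge\Lambda_0$ on which, with probability at least $1/2$,

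$$R(T)\ge c\min\{T,\sqrt{KTD}\}+c\min\Big\{T_0,\ D\sqrt{KT_0/\beta}\Big\}.$$

If also $\Lambda_0>0$ and $N\ge(K/\Lambda_0)^C$, the instance can be chosen with $\Delta_{\rm loc}\ge\Lambda_0$.

**Remark 5 (PCB is optimal).** Take $\delta=1/10$ and $N_1\le N$, so that $\kappa_*$ is of order $D$. By Theorem 2, PCB is $\beta$-efficient with $\beta=C\kappa_1$. Since also $R(T)\le T$, Theorems 2 and 4 agree up to absolute constants. The first term is the familiar rate for a known class (compare [13], [14]), and our contribution is the second.

For small gaps and $T$ of order $\tau_0$, the second term exceeds the first by a factor of order $\sqrt{D/\beta}$. When $D/\beta$ is large, the scalings $\Delta^{-1/2}$, $\Lambda^{-1}$ and $\Delta_{\rm loc}^{-1}$ are therefore all necessary. For $T\le c\tau_0$ the proof uses efficiency only at time $T$, so this conclusion also holds for algorithms that know the horizon.

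A black-box guarantee demands more. If $\mathcal F_1=\{f^*\}$, the base algorithm can have zero regret, and then the whole regret must be covered by the additive cost.

**Theorem 5.** Let $\alpha\ge1$, $N\ge K^C$, $D=\log N$, $\Delta_0\in[0,1/64]$ and

$$40\le T\le\min\{D/(1000\Delta_0),\ N^{1/8}\}.$$

Consider classes with $|\mathcal F_1|=1$ and $|\mathcal F_2|=N+1$. Suppose an algorithm has $R(T)\le\alpha KD$ with probability at least $0.9$ whenever $f^*\in\mathcal F_1$. Then there is an instance with $d^*=2$, $\Delta\ge\Delta_0$ and $\Delta_{\rm loc}\ge c/\alpha^2$ on which $R(T)\ge cT/\alpha$ with probability at least $1/2$.

**Remark 6 (The black-box cost is optimal).** Take $\alpha$ constant, $N$ large and $T=\lfloor D/(1000\Delta_0)\rfloor$. The regret is $\Omega(D/\Delta_0)$, whereas a base algorithm for $\mathcal F_2$ has regret $O(D\sqrt{K/\Delta_0})$. So the cost in Theorem 1 has the optimal order when $K\Delta_0$ is small.

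Now take $\Delta_0=0$ and $T=\lfloor N^{1/8}\rfloor$. Under local separability alone, the black-box cost must then be exponential in $D$. Thus the conjecture of [1] holds for the rate $\sqrt{KT\kappa_*}$, but it has no black-box version with polynomial cost.

**Remark 7 (A correction to (1)).** As printed, (1) cannot hold with an absolute constant. Take $K=M=2$, $\delta=1/50$, a small fixed $\Delta_0$ and $T=\lfloor D/(1000\Delta_0)\rfloor$, and let $N\to\infty$. With FALCON, (1) would give regret $O(D)$ when $\mathcal F_1=\{f^*\}$, and $O(D/\sqrt{\Delta_0})$ when $d^*=2$. The two notions of regret differ here by $o(D)$, so this contradicts Theorem 5.

The proof of [1, Lemma 2] bounds $2^{-m}\log|\mathcal F_M|$ by $O(2^{-m/2})$, which requires $2^m\gtrsim\log^2|\mathcal F_M|$. With this square restored, the cost in (1) is at least of order $\log|\mathcal F_M|/\Delta$. At constant confidence, the costs in Theorems 1 and 2 are never of larger order.

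## VII. Conclusion

We have determined, up to absolute constants, the optimal regret for model selection under separability when the true class has at least $K^C$ functions. The cost scales as $\Delta^{-1/2}$ under separation at every action and as $\Delta_{\rm loc}^{-1}$ under local separation. It scales as $\Delta^{-1}$ if the regret of an arbitrary base algorithm must be preserved. We leave open the case of smaller classes, and the exact regret of algorithms tuned to a single horizon $T\gg\tau$.

## Appendix

### A. Concentration of the square loss

Let $V_I(f)=\sum_{t\in I}\mathbb E[\phi_f(x_t,a_t)^2\mid\mathcal H_{t-1}]$.

**Lemma 3.** Fix any algorithm, a round $t_0$ and $\zeta\in(0,1)$. Let $f_1,f_2,\dots$ be determined by $\mathcal H_{t_0-1}$, and let $w_i>0$ be fixed weights with $\sum_iw_i\le1$. Each of the following holds with probability at least $1-\zeta$, simultaneously for all intervals $I$ starting at $t_0$:

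(a) $\frac13V_I(f_i)\le L_I(f_i)-L_I(f^*)+\log\frac1{w_i\zeta}$ for all $i$;

(b) $L_I(f_1)-L_I(f^*)\le4V_I(f_1)+\log\frac1\zeta$.

*Proof.* Fix $f$ and a round $t$. Write $\phi=\phi_f(x_t,a_t)$ and $\eta=r_t(a_t)-f^*(x_t,a_t)$. The excess loss is $Y=\phi^2-2\phi\eta$. Given $(\mathcal H_{t-1},x_t,a_t)$, the variable $\eta$ is centered and lies in an interval of length one. Under this conditioning, Hoeffding's lemma and $\phi^2\le1$ give

$$\mathbb E e^{-Y}\le e^{-\phi^2/2}\le1-\phi^2/3,\qquad\mathbb E e^{Y}\le e^{3\phi^2/2}\le1+4\phi^2.$$

Average over $(x_t,a_t)$ and use $1+y\le e^y$. As $I$ grows, both

$$\sum_iw_i\,e^{V_I(f_i)/3-L_I(f_i)+L_I(f^*)}\qquad\text{and}\qquad e^{L_I(f_1)-L_I(f^*)-4V_I(f_1)}$$

are nonnegative supermartingales with initial value at most one. Ville's maximal inequality gives both claims. ∎

For finite classes, give $f$ the weight $1/(2|\mathcal F_{j(f)}|^2)$, where $\mathcal F_{j(f)}$ is the first class containing $f$. List the functions in order of $j(f)$. The $k$-th has weight at most $1/(2k^2)$, so the weights sum to less than one.

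Take $\zeta=\delta^2e^{-v}/2$ with $v\ge0$. With probability at least $1-\delta e^{-v}/4$, for all intervals $I$ starting at $t_0$,

$$\tfrac13V_I(f)\le L_I(f)-L_I(f^*)+2\kappa_j+v\qquad\text{for all }j\text{ and all }f\in\mathcal F_j.\tag{3}$$

### B. Proofs of Lemma 1 and Theorem 1

Work on the event (3) with $t_0=1$ and $v=0$. Consider the test after round $t$. For every $k$,

$$S_{d^*}\le L_{[1,t]}(f^*)\le S_k+2\kappa_k.$$

Hence $d^*$ always passes, and $\ell$ never exceeds $d^*$.

Suppose some $j<d^*$ passes, and let $f\in\mathcal F_j$ attain $S_j$. For any way of choosing actions, $V_{[1,t]}(f)\ge t\Delta$. Therefore

$$t\Delta/3\le S_j-L_{[1,t]}(f^*)+2\kappa_j\le S_j-S_{d^*}+2\kappa_j\le4\kappa_*.$$

So $\ell=d^*$ after the first test with $t>12\kappa_*/\Delta$. That test has $t\le24\kappa_*/\Delta$, which proves Lemma 1.

The copy of $\mathcal A_{CB}(\mathcal F_{d^*})$ starts after a stopping time, so it faces a fresh i.i.d. sequence. If it were run uninterrupted for $T$ rounds, it would violate its guarantee with probability at most $\delta'$. On the event above it is never interrupted. Each earlier round contributes at most one to the regret, and regret is nondecreasing. This proves Theorem 1. ∎

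### C. Inverse gap weighting with data-dependent rates

The next lemma holds on each sample path. Suppose epoch $m$ plays $p_m=\mathrm{IGW}(\hat f_m,\rho_m)$ with $\rho_m=\sqrt{Kn_m/\lambda_m}$. Define

$$e_m(x)=\sum_ap_m(a\mid x)\,\phi_{\hat f_{m+1}}(x,a)^2,\qquad e_m=\mathbb E_x\,e_m(x).$$

Let $m_T=\lfloor\log_2T\rfloor$. Let $\bar R(T)$ be the sum over $t\le T$ of the expected regret of round $t$ given $\mathcal H_{t-1}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$R(T)\le\bar R(T)+\sqrt{T\log(2/\delta)}.\tag{4}$$

**Lemma 4.** Suppose that numbers $\underline\lambda$ and $u_m$ satisfy, for all $m\ge0$,

$$1\le\underline\lambda\le\lambda_m\le u_m,\qquad n_me_m\le u_m,\qquad u_m\le\tfrac54u_{m+1}.$$

Put $b_m=u_m\sqrt{Kn_m/\underline\lambda}$. Then:

(a) for $m\ge1$, we have $\Delta(\hat f_m)\le3u_m/n_m$ and $\Lambda(\hat f_m)\le10b_m/n_m$;

(b) for every integer $s\ge0$,

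$$\bar R(T)\le\min\{9n_s,\,400b_s\}+42\sum_{m=s}^{m_T}\rho_mu_m.$$

*Proof.* **A recursion.** Fix a context and suppress it from the notation. Let $\mu=\max_af^*(a)$, $g(a)=\mu-f^*(a)$ and $\hat g_m(a)=\max_{a'}\hat f_m(a')-\hat f_m(a)$. The greedy action has probability at least $1/K$. So, for all $a$,

$$\frac1{p_m(a)}\le K+\rho_m\hat g_m(a),\qquad\text{and}\qquad\sum_ap_m(a)\hat g_m(a)\le\frac K{\rho_m}.\tag{5}$$

Define

$$Z_m=\max_a\big\{|\phi_{\hat f_m}(a)|-g(a)/2\big\},\qquad z_m=\mathbb E_xZ_m.$$

Then $|\phi_{\hat f_m}(\pi^*)|\le Z_m\le1$, and

$$\mu-\tfrac32g(a)-Z_m\le\hat f_m(a)\le\mu-\tfrac12g(a)+Z_m.$$

In particular $|\max_a\hat f_m(a)-\mu|\le Z_m$, and hence

$$\tfrac12g(a)-2Z_m\le\hat g_m(a)\le\tfrac32g(a)+2Z_m.\tag{6}$$

By (5) and (6), each round of epoch $m$ has conditional expected regret at most $2K/\rho_m+4z_m$.

The arithmetic–geometric mean inequality, followed by (5) and (6), gives

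$$\begin{aligned}|\phi_{\hat f_{m+1}}(a)|&\le\frac1{8\rho_mp_m(a)}+2\rho_mp_m(a)\,\phi_{\hat f_{m+1}}(a)^2\\&\le\frac K{8\rho_m}+\frac3{16}g(a)+\frac{Z_m}4+2\rho_me_m(x).\end{aligned}$$

Subtract $g(a)/2$, maximize over $a$, and average over contexts. This yields

$$z_{m+1}\le\frac{z_m}4+\frac K{8\rho_m}+2\rho_me_m.$$

Now $n_mK/\rho_m=\rho_m\lambda_m\le\rho_mu_m$ and $n_me_m\le u_m$. So $y_m=n_mz_m$ satisfies

$$y_{m+1}\le y_m/2+5\rho_mu_m,\tag{7}$$

and epoch $m$ contributes at most $2\rho_mu_m+4y_m$ to $\bar R(T)$. We also have $\rho_mu_m\le b_m$ and $b_m\ge1$. Finally, $b_m\le0.9\,b_{m+1}$, because $5/(4\sqrt2)<0.9$.

**Part (a).** First, $\Delta(\hat f_m)\le e_{m-1}\le u_{m-1}/n_{m-1}\le3u_m/n_m$.

Put $\theta=b_m/n_m$. Induction in (7), starting from $y_0\le1$, gives $y_m\le10b_m$. Hence

$$\mathbb E_x|\phi_{\hat f_m}(x,\pi^*(x))|\le z_m\le10\theta.$$

By (5), every action has probability at least $1/(K+\rho_{m-1})$ under $p_{m-1}$. Also $Ku_m/n_m\le\theta^2$ and $\rho_{m-1}u_m/n_m\le\theta$. Therefore

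$$\mathbb E_x\max_a\phi_{\hat f_m}(x,a)^2\le(K+\rho_{m-1})e_{m-1}\le3(\theta^2+\theta).$$

The left side is also at most $1$, so it is at most $6\theta$. This proves (a).

**Part (b).** For $s\le m_T$, summing (7) and using $y_s\le n_s$ gives

$$\sum_{m=s}^{m_T}y_m\le2n_s+10\sum_{m=s}^{m_T}\rho_mu_m.$$

Fewer than $n_s$ rounds precede epoch $s$, so

$$\bar R(T)\le9n_s+42\sum_{m=s}^{m_T}\rho_mu_m.\tag{8}$$

For $s>m_T$, (8) holds because $T<n_s$. To get the other entry of the minimum, apply (8) with starting index $0$, and note that $9+42\sum_{m<s}b_m\le9+378b_s\le400b_s$. ∎

### D. Proofs of Lemma 2 and Theorem 2

**The good event.** We let PCB run forever, since $T$ enters only the analysis. Set

$$s=\min\{m_T+1,\ \lceil\log_2(2^{14}\tau)\rceil\},\qquad k_m=\min\{|m-s|,\ |m-m_T|\}.$$

Apply (3) to each $I_m$ with $v=1+k_m$. The total failure probability is at most

$$\frac\delta4\cdot\frac2e\sum_{k\in\mathbb Z}e^{-|k|}\le\frac\delta2.$$

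Work on the event that all these inequalities hold.

The selection rule gives $L_{I_m}(\hat f_{m+1})-L_{I_m}(f^*)\le3\kappa_*-3\lambda_{m+1}$. Also $V_{I_m}(f)=n_m\mathbb E_{x,a\sim p_m}\phi_f(x,a)^2$ for each $f$, and this equals $n_me_m$ at $f=\hat f_{m+1}$. Hence (3) yields

$$n_me_m/3+\lambda_{m+1}\le3\kappa_*+1+k_m\le(4+k_m)\kappa_*.$$

Since $|k_{m+1}-k_m|\le1$ and $1+k/4\le(5/4)^k$ for integers $k\ge0$, Lemma 4 applies with

$$\underline\lambda=\kappa_1,\qquad u_m=12\kappa_*(5/4)^{k_m}.$$

**Identification.** Let $s\le m\le m_T$. These are exactly the epochs with $2^{14}\tau\le2^m\le T$. We show $\ell_m\ge d^*$, and we may assume $d^*>1$.

We have $n_s\ge2^{14}\tau$ and $k_m\le m-s$. Since $5/4<\sqrt2$, it follows that $u_m/n_m\le12\kappa_*/n_s$ and $u_m/\sqrt{n_m}\le12\kappa_*/\sqrt{n_s}$. Lemma 4(a) gives

$$\Delta(\hat f_m)\le\frac{36}{2^{14}}\cdot\frac{\kappa_*}\tau,\qquad\Lambda(\hat f_m)\le\frac{120}{128}\,\kappa_*\sqrt{\frac K{\kappa_1\tau}}.$$

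By the definition of $\tau$, either $\Delta=\kappa_*/\tau$ or $\Lambda=\kappa_*\sqrt{K/(\kappa_1\tau)}$. Thus $\Delta(\hat f_m)<\Delta$ or $\Lambda(\hat f_m)<\Lambda$. In both cases $\hat f_m\notin\mathcal F_{d^*-1}$, so $\ell_m\ge d^*$. This proves Lemma 2.

**Regret.** For $s\le m\le m_T$ we now have $\lambda_m\ge\kappa_*$ and $k_m\le m_T-m$. Therefore

$$\sum_{m=s}^{m_T}\rho_mu_m\le12\sqrt{K\kappa_*T}\sum_{k\ge0}0.9^k=120\sqrt{K\kappa_*T}.$$

Moreover $n_s\le2^{15}\bar T$, and $b_s=12\kappa_*\sqrt{Kn_s/\kappa_1}$ because $k_s=0$. Substitute these bounds into Lemma 4(b), and use (4) with $\log(2/\delta)\le\kappa_*$. This proves Theorem 2. ∎

### E. Proof of Theorem 3

Fix $m\ge1$, and write $L$ and $V$ for $L_{I_m'}$ and $V_{I_m'}$. The functions $\hat f^{(j)}$ are determined before $I_m'$ begins. Apply Assumption 2 to class $d^*$, Lemma 3(b) to $\hat f^{(d^*)}$, and Lemma 3(a) with weights $1/(2j^2)$. With probability at least $1-3\delta_m$,

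$$L(\hat f^{(d^*)})-L(f^*)\le4\kappa_*(m),$$

$$\tfrac13V(\hat f^{(j)})\le L(\hat f^{(j)})-L(f^*)+\kappa_j(m)\qquad\text{for all }j.$$

Combining these with the selection rule gives $n_me_m/6+\lambda_{m+1}\le6\kappa_*(m)$. Since $\sum_m3\delta_m\le\delta/2$, this holds for all $m\ge1$ with probability at least $1-\delta/2$. Also $n_0e_0\le1$. So Lemma 4 applies with $\underline\lambda=\kappa_1(1)$ and $u_m=36\kappa_*(m)$.

Let $m\ge s$. Because $360^2<2^{17}$, Lemma 4(a) and the choice of $s$ give $\Delta(\hat f_m)<\Delta$ or $\Lambda(\hat f_m)<\Lambda$. Hence $\ell_m\ge d^*$, and $\lambda_m\ge\kappa_*(m-1)\ge\kappa_*(m)/4$. It follows that $\rho_mu_m\le72\sqrt{Kn_m\kappa_*(m)}$.

The sum of these terms over $s\le m\le m_T$ is $O(\sqrt{KT\kappa_*(m_T)})$. Lemma 4(b) and (4) complete the proof. ∎

### F. The hard instances

Label the actions $0,\dots,K-1$. Fix $\sigma\in[0,1/8]$, $\varepsilon\in(0,1/8]$ and $q\in(0,1]$. Let $\omega=(S,B,J)$ have independent coordinates: $S$ is a uniform sign, $B$ is Bernoulli$(q)$, and $J$ is uniform on $\{1,\dots,K-1\}$. Put

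$$h(\omega,a)=S\big(\sigma+\varepsilon B\,\mathbf 1\{a=J\}\big).$$

A context is a list $x=(\omega_1,\dots,\omega_N)$ of independent copies of $\omega$. Define

$$f_0(x,a)=\tfrac12-\tfrac\varepsilon2\mathbf 1\{a\ne0\},\qquad f_i(x,a)=f_0(x,a)+h(\omega_i,a)\quad(1\le i\le N).$$

All values lie in $[3/16,3/4]$. For a fixed algorithm with fixed input classes, let $\mathbb P_i$ be the law of the interaction when rewards are Bernoulli with mean $f_i$.

Under $f_0$, every nonzero action has regret $\varepsilon/2$. Under $f_i$ with $i\ge1$, the optimal action is $a^*(\omega_i)$, where $a^*(\omega)=J$ if $S=B=1$ and $a^*(\omega)=0$ otherwise. Every other action has regret at least $\varepsilon/2$. When $f^*=f_i$ with $i\ge1$,

$$\Delta(f_0)=\sigma^2,\qquad\Lambda(f_0)\ge q\varepsilon/2,\qquad\Delta_{\rm loc}(f_0)\ge q\varepsilon^2/2.\tag{9}$$

**Lemma 5.** Let $N$ exceed a sufficiently large absolute constant, and let $D=\log N$. Suppose an integer $t$ and a number $n\ge0$ satisfy:

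(i) $\max\{K,\,1/q,\,\varepsilon^2t\}\le N^{1/8}$ and $qt\ge40$;

(ii) $\sigma^2t\le D/1000$ and $q\varepsilon^2n\le KD/2000$;

(iii) $\mathbb P_0(\mathcal E)\ge0.9$, where $\mathcal E$ is the event that at most $n$ nonzero actions are played in the first $t$ rounds.

Then $\mathbb P_i(R(t)\ge q\varepsilon t/16)\ge1/2$ for some $i\ge1$.

*Proof.* Write $x_s=(\omega_{s,1},\dots,\omega_{s,N})$ and $\mu_s=f_0(x_s,a_s)$. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on $\mathcal H_s$ satisfies $Q_{i,0}=1$ and

$$Q_{i,s}=Q_{i,s-1}\big(1+h(\omega_{s,i},a_s)W_s\big),\qquad W_s=\frac{r_s(a_s)-\mu_s}{\mu_s(1-\mu_s)}.$$

Under $\mathbb P_0$, given $(\mathcal H_{s-1},x_s,a_s)$, the variable $W_s$ has mean zero and variance $1/(\mu_s(1-\mu_s))\le5$.

Let $A_{i,s}$ be the indicator that both of the following hold:

- at most $n$ nonzero actions were played before round $s$;
- $Q_{i,u}\le\sqrt N$ for all $u<s$.

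It is $\mathcal H_{s-1}$-measurable and nonincreasing in $s$. Thus $\nu_i=\sum_{s\le t}A_{i,s}$ is a bounded stopping time. The variable $\tilde Q_i=Q_{i,\nu_i}$ is the likelihood ratio on the history stopped at $\nu_i$.

**Step 1: Decoupling the action from the context.** For a function $\psi(\omega,a)$, let $\bar\psi(a)=\mathbb E\psi(\omega,a)$ and $v(\psi)=\sum_a\operatorname{Var}\psi(\omega,a)$. Let $G_i\le A_{i,s}$ be $\mathcal H_{s-1}$-measurable indicators. We claim that

$$\mathbb E_0\Big[\Big(\frac1N\sum_iG_iQ_{i,s-1}\big(\psi(\omega_{s,i},a_s)-\bar\psi(a_s)\big)\Big)^2\Big]\le\frac{v(\psi)}{\sqrt N}.\tag{10}$$

Bound the square at $a_s$ by the sum of the squares at all fixed actions $a$. For fixed $a$, the summands are independent and centered given $\mathcal H_{s-1}$. The expectation is therefore at most $v(\psi)N^{-2}\sum_i\mathbb E_0[G_iQ_{i,s-1}^2]$. Each term of this sum is at most $\sqrt N\,\mathbb E_0Q_{i,s-1}=\sqrt N$, which proves (10).

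The likelihood ratio on $(\mathcal H_{s-1},x_s,a_s)$ is still $Q_{i,s-1}$. So (10) and the Cauchy–Schwarz inequality give

$$\Big|\frac1N\sum_i\mathbb E_i\big[G_i\big(\psi(\omega_{s,i},a_s)-\bar\psi(a_s)\big)\big]\Big|\le\sqrt{v(\psi)}\,N^{-1/4}.\tag{11}$$

**Step 2: The true likelihood ratio stays small.** The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Hence

$$\mathbb E_i\log\tilde Q_i\le5\sum_{s\le t}\mathbb E_i\big[A_{i,s}h(\omega_{s,i},a_s)^2\big].$$

We have $h^2\le2\sigma^2+2\varepsilon^2\psi$ with $\psi=B\mathbf 1\{a=J\}$. For this $\psi$, we have $v(\psi)\le1$ and $\bar\psi(a)=q\mathbf 1\{a\ne0\}/(K-1)$. Also $\sum_sA_{i,s}\mathbf 1\{a_s\ne0\}\le n+1$. By (11), (i) and (ii), for large $N$,

$$\frac1N\sum_i\mathbb E_i\log\tilde Q_i\le10\sigma^2t+\frac{10q\varepsilon^2(n+1)}{K-1}+10\varepsilon^2tN^{-1/4}\le\frac D{50}+1.$$

The negative part satisfies $\mathbb E_i(\log\tilde Q_i)_-=\mathbb E_0[\tilde Q_i(\log\tilde Q_i)_-]\le1/e$. Markov's inequality applied to the positive part gives, for large $N$,

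$$\frac1N\sum_i\mathbb P_i(\tilde Q_i>\sqrt N)\le\frac{D/50+2}{D/2}\le0.05.\tag{12}$$

**Step 3: The algorithm explores as little as under $f_0$.** Let $\bar Q=N^{-1}\sum_i\tilde Q_i$. Then

$$\bar Q-1=\sum_{s\le t}W_s\cdot\frac1N\sum_iA_{i,s}Q_{i,s-1}h(\omega_{s,i},a_s)$$

is a sum of $\mathbb P_0$-martingale differences. Apply (10) with $\psi=h$, for which $\bar\psi=0$ and $v(\psi)\le2K\sigma^2+2\varepsilon^2$. This gives

$$\mathbb E_0(\bar Q-1)^2\le\frac{10t(K\sigma^2+\varepsilon^2)}{\sqrt N}\le10(D+1)N^{-3/8}.$$

So $\mathbb E_0|\bar Q-1|\le0.01$ for large $N$.

On $\mathcal E\cap\{\tilde Q_i\le\sqrt N\}$, neither stopping condition has occurred. There $A_{i,t+1}=1$ and $\tilde Q_i=Q_{i,t}$. Hence

$$\mathbb P_i(A_{i,t+1}=1)\ge\mathbb E_0[\mathbf 1_{\mathcal E}\tilde Q_i]-\mathbb P_i(\tilde Q_i>\sqrt N).$$

Averaging over $i$ and using (iii) and (12), we get

$$\frac1N\sum_i\mathbb P_i(A_{i,t+1}=1)\ge0.9-0.01-0.05=0.84.\tag{13}$$

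**Step 4: Counting mistakes.** Call round $s$ an *$i$-mistake* if $a_s\ne a^*(\omega_{s,i})$. Take $\psi=\mathbf 1\{a\ne a^*(\omega)\}$. Then $\bar\psi(a)\ge q/2$ for every $a$, and $v(\psi)\le\sum_a\mathbb P(a^*(\omega)=a)=1$.

Let $G_{i,s}$ be the indicator that $A_{i,s}=1$ and that fewer than $qt/8$ $i$-mistakes occurred before round $s$. It is nonincreasing in $s$, and

$$\sum_{s\le t}G_{i,s}\psi(\omega_{s,i},a_s)\le qt/8+1.$$

Summing (11) over $s$ therefore gives

$$\frac{qt}2\cdot\frac1N\sum_i\mathbb P_i(G_{i,t+1}=1)\le\frac{qt}8+1+tN^{-1/4}.$$

By (i), the average probability on the left is at most $\frac14+\frac1{20}+2N^{-1/8}\le0.31$. Compare this with (13). For some $i$, there are at least $qt/8$ $i$-mistakes with $\mathbb P_i$-probability at least $0.53$. Each has regret at least $\varepsilon/2$. ∎

### G. Proof of Theorem 4

We build one instance for each of the two terms and use whichever gives the larger bound.

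In both, $\mathcal F_2=\mathcal F_1\cup\{f_1,\dots,f_N\}$. We pad $\mathcal F_1$ to size $N_1$ with distinct constant functions taking values in $[0,1/16]$. These differ from every $f_i$ by at least $1/8$ everywhere, so all their gaps are at least $1/64$. By taking $C$ large, we ensure that $N$ is large and that $KD^2\le N^{1/8}$.

**The first term.** Let $\mathcal F_1$ consist of constants only. Take $\sigma=0$, $q=1$, $t=n=T$ and

$$\varepsilon=\min\{1/8,\ \sqrt{KD/(2000T)}\}.$$

Conditions (i) and (ii) hold, and (iii) is trivial. Here $\mathbb P_0$ serves only as a reference measure. Lemma 5 gives regret at least $\varepsilon T/16\ge c\min\{T,\sqrt{KTD}\}$.

**The second term.** If $\beta>D$, the second term is at most the first, so assume $\beta\le D$. Include $f_0$ in $\mathcal F_1$. Put $c_2=1/500$, $c_1=(c_2/128)^2$ and

$$t=\min\{T,\lfloor c_1\tau_0\rfloor\},\qquad\theta=\min\Big\{1,\ c_2D\sqrt{K/(\beta t)}\Big\},\qquad\sigma=\sqrt{\Delta_0}.$$

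Since $\tau_0\ge D$ is large, $t\ge\max\{40,\,c_1T_0/2\}$. Since $t\le c_1\tau_0$, we have $\sigma^2t\le D/1000$ and $\theta\ge128\Lambda_0$.

Take $(q,\varepsilon)=(1,\theta/8)$ and $n=2\sqrt{\beta Kt}/\varepsilon$. We check the conditions of Lemma 5.

- Condition (i) holds because $\varepsilon^2t\le KD^2$.
- Condition (ii) holds because $q\varepsilon^2n=\frac\theta4\sqrt{\beta Kt}\le KD/2000$.
- Condition (iii) follows from $\beta$-efficiency at time $t$, since each nonzero action has regret $\varepsilon/2$ under $f_0$.

By (9), $\Delta\ge\Delta_0$ and $\Lambda\ge\Lambda_0$. Lemma 5 gives an instance on which, with probability at least $1/2$,

$$R(T)\ge R(t)\ge\frac{\theta t}{128}\ge c\min\Big\{T_0,\ D\sqrt{KT_0/\beta}\Big\}.$$

**The local gap.** If $N\ge(K/\Lambda_0)^C$, take $(q,\varepsilon)=(\theta,1/8)$ instead, with $n$ given by the same formula. The product $q\varepsilon$ is unchanged, so (ii), (iii) and the regret bound hold as before. For (i), we have $1/q\le1/\Lambda_0\le N^{1/8}$ and $\varepsilon^2t\le KD^2/\Lambda_0^2\le N^{1/8}$. Also $qt\ge\min\{t,\,c_2\sqrt{Dt}\}\ge40$. Finally, (9) gives $\Delta_{\rm loc}(f_0)\ge\theta/128\ge\Lambda_0$. ∎

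### H. Proof of Theorem 5

Take $\mathcal F_1=\{f_0\}$ and $\mathcal F_2=\{f_0,\dots,f_N\}$, with

$$\sigma=\sqrt{\Delta_0},\qquad q=1,\qquad\varepsilon=\frac1{4000\alpha},\qquad t=T,\qquad n=\frac{2\alpha KD}\varepsilon.$$

Then $q\varepsilon^2n=KD/2000$. The assumptions on $N$ and $T$ give the rest of (i) and (ii), and the assumption on the algorithm gives (iii). Lemma 5 yields an instance with $R(T)\ge\varepsilon T/16$ with probability at least $1/2$. The claimed gaps follow from (9). ∎
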